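# Why Do Network Guided Covariance Estimators Converge? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ge, Li, Linton, Liu and Su (2024) bound the operator norm error of two covariance estimators that use an auxiliary network, Network Guided Thresholding and Network Guided Banding. We give a short proof of both bounds. Each estimator multiplies the sample covariances by weights of modulus at most one, so a single row sum controls its error. No error bound for sample correlations is needed. We use a subset of the original conditions: a strongly mixing factor model with exponential-type tails, a limit on the dimension as in Fan et al. (2011), and bounds on the network errors that hold in all rows at once. The required entrywise bound for least squares residuals is also proved, from a classical inequality for scalar sums. The original assumption on the accuracy of the residuals turns out to be unnecessary.

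**Keywords:** Large covariance matrix; auxiliary network; masked estimator; strong mixing.

**JEL Classification:** C13, C58

## 1 Introduction

Suppose that an $N\times N$ covariance matrix $\boldsymbol\Sigma$ is to be estimated from $T$ observations, where $N$ may exceed $T$. The sample covariance matrix $\widehat{\boldsymbol\Sigma}$ can be accurate in every entry and still be poor in operator norm, because small errors accumulate along its rows. One remedy is to keep only the entries that matter. Ge et al. (2024) select those entries with an auxiliary network, built for instance from industry membership or news coverage. Their main theorem gives the convergence rate of a thresholding estimator of this kind, and their second theorem treats a banding estimator.[^1]

Their proof for thresholding works with correlations. It splits the error into three parts by means of two intermediate population matrices, and bounds each part by its own case analysis. It transfers concentration from covariances to correlations by differentiating $\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$. It then returns to covariances by a matrix perturbation argument. A second three-part decomposition handles banding.

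This paper removes all of these steps. Both estimators divide by the sample standard deviations and later multiply by the same numbers, so their entries have the form $w_{ij}\widehat\sigma_{ij}$ with $|w_{ij}|\le1$. For thresholding, $w_{ij}$ is exactly the indicator that the true correlation is large, except at the few pairs counted by the assumptions. The theorem follows by summing the entrywise errors along a row. The same row sum gives the banding theorem.

Like the original proof, ours needs $\max_{i,j}|\widehat\sigma_{ij}-\sigma_{ij}|$ to be of order $\sqrt{\log N/T}$. Ge et al. (2024) cite this fact from Fan et al. (2011). With that fact granted, each theorem takes one paragraph. We also prove the fact, allowing a growing number of factors, so that no result on covariance estimation is quoted.

**Literature Review:** Row sums are the standard tool for thresholding and banding; see Bickel and Levina (2008a,b) and Rothman et al. (2009). Levina and Vershynin (2012) and Chen et al. (2012) study entrywise weights, or masks, and split the error into a sampling term and a bias term. Their masks are fixed, and we use the same split for a random mask. Fan et al. (2013, 2016) note that thresholding correlations amounts to thresholding covariances at entry-dependent levels. Our contribution is to see that these ideas, combined with the exact form of the weights, replace the decompositions of Ge et al. (2024).

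For the entrywise bound we follow Fan et al. (2011) in combining a mixing inequality with a union bound. The rate in their Theorem 2.1 has an extra term for the estimation of residuals, which is $K\sqrt{\log N/T}$ with $K$ factors. We avoid it through the orthogonality of least squares residuals. Liao (2016) states a related improvement for principal components with independent data.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\rho_{\min}$ for the smallest eigenvalue, and $\circ$ for the entrywise product. Time averages are denoted by $\mathbb E_T\,a=T^{-1}\sum_{t=1}^Ta_t$. Limits are taken as $T\to\infty$ with $N=N_T\ge2$. The constant $A$ does not depend on $(N,T)$ and may change from line to line. Throughout,
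$$\omega=\sqrt{\frac{\log N}{T}},\qquad \delta=\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}.$$

[^1]: All numbering and comparisons refer to the manuscript dated September 20, 2024, and not to its later accepted version.

## 2 Model Setup

The definitions in this section are those of Ge et al. (2024). Write $\boldsymbol\Sigma=[\sigma_{ij}]=DRD$, where $R=[r_{ij}]$ is the correlation matrix and $D$ is the diagonal matrix of standard deviations. The variances satisfy $0<\sigma_{ii}\le M$ for a constant $M$. In the same way, write $\widehat{\boldsymbol\Sigma}=[\widehat\sigma_{ij}]=\widehat D\widehat R\widehat D$. We use the convention $0/0=0$.

### 2.1 Network Guided Thresholding

For a level $l>0$, the indicators $L_{ij}=I_{\{|r_{ij}|>l\}}$ mark the large correlations. Given $0\le q\le1$, the class $\mathcal U_1(q,c_0,c_1,M)$ requires
$$\sum_jL_{ij}\le c_1(N),\qquad \sum_j(1-L_{ij})|r_{ij}|^q\le c_0(N)\qquad\text{for all } i. \tag{1}$$
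The auxiliary network supplies a symmetric zero-one estimate $\widehat L$ of $L$. With a thresholding function $s_\lambda$, the estimator is
$$\widehat{\boldsymbol\Sigma}^{\mathcal T}_{\widehat L}=\widehat D\Big[\widehat L_{ij}\widehat r_{ij}+(1-\widehat L_{ij})s_\lambda(\widehat r_{ij})\Big]_{N\times N}\widehat D .$$

### 2.2 Network Guided Banding

Let $S_i$ index the $k$ largest of $|r_{i1}|,\dots,|r_{iN}|$. The only further property of the class $\mathcal U_2(\varepsilon,\alpha,b_0,M)$ that we need is
$$\sum_{j\notin S_i}|r_{ij}|\le b_0(N)k^{-\alpha}\qquad\text{for all } i. \tag{2}$$
The network supplies an estimate $\widehat S_i$ of each $S_i$, again with $k$ elements. The estimator keeps the pairs that select each other:
$$\widehat{\boldsymbol\Sigma}^{\mathcal B}_{\widehat C}=\widehat D\Big[\widehat r_{ij}I_{\{j\in\widehat S_i,\ i\in\widehat S_j\}}\Big]_{N\times N}\widehat D .$$

### 2.3 Conditional Sparsity

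The data follow the factor model
$$\boldsymbol y_t=\boldsymbol\beta_0+\boldsymbol B\boldsymbol f_t+\boldsymbol u_t,\qquad t=1,\dots,T,$$
where $\boldsymbol f_t\in\mathbb R^K$ is observed and has covariance matrix $\boldsymbol\Sigma_f$. The error $\boldsymbol u_t\in\mathbb R^N$ has mean zero and is independent of $\boldsymbol f_t$, although we use only that they are uncorrelated. The target is $\boldsymbol\Sigma=E\boldsymbol u_t\boldsymbol u_t^\intercal$. Its sample version is $\widehat{\boldsymbol\Sigma}=\mathbb E_T\,\widehat{\boldsymbol u}\widehat{\boldsymbol u}^\intercal$, where $\widehat{\boldsymbol u}_t$ is the residual from the least squares regression of $\boldsymbol y_t$ on a constant and $\boldsymbol f_t$.

## 3 Main Results

Two assumptions are common to both estimators. In them, $\phi_1,\dots,\phi_6$ are positive constants.

**Assumption 1.** *(a) The sequence $\{\boldsymbol u_t,\boldsymbol f_t\}$ is strictly stationary, with strong mixing coefficients $\alpha^{\rm mixing}_t\le\exp(-\phi_1t^{\phi_2})$.*

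*(b) $P(|u_{it}|>x)\le\exp(-\phi_3x^{\phi_4})$ for all $i$ and $x>0$.*

*(c) $(\log N)^{6/\gamma-1}=o(T)$, where $1/\gamma=3/\phi_4+1/\phi_2>1$.*

**Assumption 2.** *(a) $P(|f_{jt}|>x)\le\exp\{-(x/\phi_6)^{\phi_5}\}$ for all $j$ and $x>0$.*

*(b) $\rho_{\min}(\boldsymbol\Sigma_f)$ is bounded away from zero.*

*(c) $K=o(N)$ and $K^4(\log N)^2=o(T)$.*

**Remark:** These conditions are part of Assumptions 1 and 2 of Ge et al. (2024). That paper states the growth condition "for some $\gamma<1$" and attributes it to Theorem 2.1 of Fan et al. (2011), where $\gamma$ is defined as above. We use that definition; Appendix B shows that the main theorem would be false with an arbitrary $\gamma<1$. We omit their conditions on the loadings, on $\mathrm{Var}(u_{it}u_{jt})$ and on the eigenvalues of $\boldsymbol\Sigma$. We also omit their Assumption 1(c) on residual accuracy, which adds a term $\kappa_1(N,T)$ to their probability bounds.

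**Lemma 1.** *Under Assumptions 1 and 2, $P(\delta>A\omega)=O(N^{-2})$ for some constant $A$.*

### 3.1 Network Guided Thresholding Estimator

Mark the exceptional pairs by
$$e_{ij}=I_{\{L_{ij}=1,\widehat L_{ij}=0\}}+I_{\{L_{ij}=0,\widehat L_{ij}=1\}}+I_{\{L_{ij}=\widehat L_{ij}=0,\ |\widehat r_{ij}|>l\}} .$$

**Assumption 3.** *(a) $|s_\lambda(x)|\le|x|$ for all $x$, and $s_\lambda(x)=0$ for $|x|\le\lambda$.*

*(b) For some sequences $\varrho_T$ and $\kappa_2(N,T)$,*
$$P\Big(\max_i\sum_je_{ij}>3\varrho_Tc_1(N)\Big)=O(\kappa_2(N,T)).$$

**Remark:** The original Assumption 3(b) bounds the row sums of each of the three indicators by $\varrho_Tc_1(N)$, so it implies (b) by a union bound. The original condition $|s_\lambda(x)-x|\le\lambda$ is not needed.

**Theorem 1.** *Let $\boldsymbol\Sigma$ satisfy (1), let Assumptions 1, 2 and 3 hold, and let $l\le\lambda$. Then, for some constant $A$,*
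$$P\Big(\big\|\widehat{\boldsymbol\Sigma}^{\mathcal T}_{\widehat L}-\boldsymbol\Sigma\big\|>A\big(c_0(N)\,l^{1-q}+c_1(N)\,\omega+c_1(N)\varrho_T\big)\Big)=O\Big(\frac1{N^2}+\kappa_2(N,T)\Big).$$

**Remark:** Theorem 1 of Ge et al. (2024) has $\lambda^{1-q}\ge l^{1-q}$ in the error bound and the extra term $\kappa_1$ in the probability. It therefore follows at once.

### 3.2 Network Guided Banding Estimator

**Assumption 4.** *(a) $\sum_j|r_{ij}|I_{\{j\in S_i,\ i\notin S_j\}}\le b_1(N)$ for all $i$.*

*(b) For some constant $A$, with probability $1-O(\kappa_3(N,T))$,*
$$\max_i\sum_jI_{\{j\in S_i\setminus\widehat S_i\}}\le Ak\omega\quad\text{and}\quad\max_i\sum_jI_{\{i\in S_j\setminus\widehat S_j\}}\le Ak\omega .$$

**Remark:** The original Assumption 4(b) leaves the index $i$ free. The original proof uses it for all rows simultaneously, and we state it in that form.

**Theorem 2.** *Let $\boldsymbol\Sigma$ satisfy (2), and let Assumptions 1, 2 and 4 hold. Then, for some constant $A$,*
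$$P\Big(\big\|\widehat{\boldsymbol\Sigma}^{\mathcal B}_{\widehat C}-\boldsymbol\Sigma\big\|>A\big(k\omega+b_0(N)k^{-\alpha}+b_1(N)\big)\Big)=O\Big(\frac1{N^2}+\kappa_3(N,T)\Big).$$

**Remark:** This is Theorem 2 of Ge et al. (2024), without $\kappa_1$ and without the requirement that $k\to\infty$.

## 4 Conclusion

Both network guided estimators are entrywise reweightings of the sample covariance matrix, and their rates follow from one deterministic row sum. Apart from the assumed bounds on the exceptional pairs, the sampling model enters only through $\delta$. The same proofs therefore apply to any other model in which $\delta$ can be bounded.

# Appendices

## A Proofs

Let $W=[w_{ij}]$ be any symmetric matrix, possibly random. We have $w_{ij}\widehat\sigma_{ij}-\sigma_{ij}=w_{ij}(\widehat\sigma_{ij}-\sigma_{ij})-(1-w_{ij})\sigma_{ij}$ and $|\sigma_{ij}|\le M|r_{ij}|$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so
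$$\|W\circ\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\max_i\sum_j\Big(\delta|w_{ij}|+M|1-w_{ij}||r_{ij}|\Big). \tag{3}$$

### A.1 Proof of Theorem 1

*Proof.* The estimator equals $W\circ\widehat{\boldsymbol\Sigma}$, where $w_{ij}=1$ if $\widehat L_{ij}=1$ and $w_{ij}=s_\lambda(\widehat r_{ij})/\widehat r_{ij}$ otherwise. By Assumption 3(a), $|w_{ij}|\le1$. If $e_{ij}=0$, then either $\widehat L_{ij}=L_{ij}=1$, or $\widehat L_{ij}=L_{ij}=0$ and $|\widehat r_{ij}|\le l\le\lambda$. In both cases $w_{ij}=L_{ij}$. Since $|r_{ij}|\le l^{1-q}|r_{ij}|^q$ when $L_{ij}=0$, every summand in (3) is at most
$$\delta L_{ij}+Ml^{1-q}(1-L_{ij})|r_{ij}|^q+(\delta+2M)e_{ij}.$$
Summing over $j$ and using (1) gives
$$\big\|\widehat{\boldsymbol\Sigma}^{\mathcal T}_{\widehat L}-\boldsymbol\Sigma\big\|\le c_1(N)\,\delta+Mc_0(N)\,l^{1-q}+(\delta+2M)\max_i\sum_je_{ij}.$$
By Lemma 1 and Assumption 3(b), with probability $1-O(N^{-2}+\kappa_2)$ we have $\delta\le A\omega=o(1)$ and $\max_i\sum_je_{ij}\le3\varrho_Tc_1(N)$. □

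### A.2 Proof of Theorem 2

*Proof.* Now $w_{ij}=I_{\{j\in\widehat S_i,\ i\in\widehat S_j\}}$. Thus $\sum_jw_{ij}\le k$ and
$$1-w_{ij}\le I_{\{j\notin S_i\}}+I_{\{j\in S_i,\ i\notin S_j\}}+I_{\{j\in S_i\setminus\widehat S_i\}}+I_{\{i\in S_j\setminus\widehat S_j\}} .$$
By (2), Assumption 4 and $|r_{ij}|\le1$, with probability $1-O(\kappa_3)$ the right side of (3) is at most
$$k\delta+M\big(b_0(N)k^{-\alpha}+b_1(N)+2Ak\omega\big).$$
Lemma 1 completes the proof. □

### A.3 Proof of Lemma 1

We use the Fuk–Nagaev inequality of Rio (2000, Theorem 6.2), in the form (1.7) of the arXiv version of Merlevède et al. (2011). Let $\{X_t\}$ be a centered stationary real sequence with the mixing rate of Assumption 1(a). Suppose that $P(|X_t|>x)\le\exp\{1-(x/\tau)^\nu\}$ for all $x>0$, and put $1/\zeta=1/\nu+1/\phi_2$. Then, for all $x>0$ and $p\ge1$,
$$P\Big(\Big|\sum_{t=1}^TX_t\Big|\ge4x\Big)\le4\Big(1+\frac{x^2}{pTV}\Big)^{-p/2}+\frac{AT}{x}\exp\Big\{-\frac{(x/p)^\zeta}{A}\Big\}. \tag{4}$$
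Here $A$ depends only on $(\phi_1,\phi_2,\tau,\nu)$, and $V>0$ is any upper bound for $\sum_{h\in\mathbb Z}|EX_0X_h|$. Davydov's (1968) inequality $|EX_0X_h|\le A(\alpha_{|h|}^{\rm mixing}EX_0^4)^{1/2}$, $h\neq0$, lets us choose $V$ to depend only on the same four constants.

*Proof.* Write the regressors as $\boldsymbol x_t=(1,(\boldsymbol f_t-E\boldsymbol f_t)^\intercal)^\intercal$, and set
$$\chi_t=I_{\{\|\boldsymbol x_t\|_{\max}>T^{1/8}\}},\qquad\boldsymbol g_t=(1-\chi_t)\boldsymbol x_t .$$
Stack $\boldsymbol u_t$, $\chi_t\boldsymbol u_t$ and $T^{-1/8}\boldsymbol g_t$ into one vector $\boldsymbol z_t$. It has $O(N)$ coordinates, each bounded in modulus by $1$ or by some $|u_{it}|$.

*Concentration.* A product of two coordinates of $\boldsymbol z_t$ exceeds $x\ge1$ in modulus with probability at most $2\exp(-\phi_3x^{\phi_4/2})$. Hence (4) applies to all the centered products, with a common $\tau$, $\nu=\phi_4/3$ and $\zeta=\gamma$. Taking $p=8\log N$ and $x=4\sqrt V\,T\omega$ bounds its right side by
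$$4\cdot3^{-4\log N}+A\omega^{-1}\exp(-\omega^{-\gamma}/A).$$
This is $O(N^{-4})$, because Assumption 1(c) gives $(\log N)^{1+2/\gamma}=o(T)$, that is, $\log N=o(\omega^{-\gamma})$. By a union bound, with probability $1-O(N^{-2})$,
$$\|\mathbb E_T\,\boldsymbol z\boldsymbol z^\intercal-E\boldsymbol z_t\boldsymbol z_t^\intercal\|_{\max}\le A\omega. \tag{5}$$
We work on this event from now on.

Assumption 2 gives $E\chi_t=O(T^{-2})$, and the coordinates of $(\boldsymbol u_t,\boldsymbol x_t)$ have uniformly bounded fourth moments. By Cauchy–Schwarz, $E|\chi_tab|=O(1/T)=O(\omega)$ for any two such coordinates $a,b$. Since $E\boldsymbol x_tu_{it}=\boldsymbol 0$, (5) yields, for all $i$,
$$\mathbb E_T\,\chi u_i^2\le A\omega,\qquad\|\mathbb E_T\,\boldsymbol gu_i\|^2\le A\eta\omega,\qquad\|\mathbb E_T\,\boldsymbol g\boldsymbol g^\intercal-\mathrm{diag}(1,\boldsymbol\Sigma_f)\|\le A\eta, \tag{6}$$
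where $\eta=(K+1)T^{1/4}\omega$. Assumption 2(c) gives $\eta\to0$. By Assumption 2(b), $\rho_{\min}(\mathbb E_T\,\boldsymbol g\boldsymbol g^\intercal)\ge c$ for some constant $c>0$ and all large $T$.

*Orthogonality.* The series $v_{it}=u_{it}-\widehat u_{it}$ is the least squares fit of $u_{it}$ on $\boldsymbol x_t$. Thus $v_{it}=\boldsymbol\theta_i^\intercal\boldsymbol x_t$ for some $\boldsymbol\theta_i$, and $\mathbb E_T\,u_iv_j=\mathbb E_T\,v_iv_j$. It follows that $\widehat\sigma_{ij}=\mathbb E_T\,u_iu_j-\mathbb E_T\,v_iv_j$, so (5) and Cauchy–Schwarz give
$$\delta\le A\omega+\max_i\mathbb E_T\,v_i^2 .$$
When $\chi_t=1$, use $2u_{it}v_{it}-v_{it}^2\le u_{it}^2$. When $\chi_t=0$, use $v_{it}=\boldsymbol\theta_i^\intercal\boldsymbol g_t$. Then, by (6),
$$\begin{aligned}\mathbb E_T\,v_i^2=\mathbb E_T(2u_iv_i-v_i^2)&\le\mathbb E_T\,\chi u_i^2+2\boldsymbol\theta_i^\intercal\mathbb E_T\,\boldsymbol gu_i-c\|\boldsymbol\theta_i\|^2\\&\le\mathbb E_T\,\chi u_i^2+c^{-1}\|\mathbb E_T\,\boldsymbol gu_i\|^2\le A\omega .\qquad\square\end{aligned}$$

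## B The Exponent in Assumption 1

This example is not used in the proofs. It shows that $\gamma$ must be tied to the tails of the errors.

Take one factor with unit loadings, with $f_t$ i.i.d. uniform on $[-1,1]$. Independently, let the $u_{it}$ be i.i.d. and symmetric with $P(|u_{it}|>x)=\exp(-x^{1/5})$. Let $\log N\asymp T^{1/7}$, so that $(\log N)^{6/\gamma-1}=o(T)$ holds for the unrelated value $\gamma=6/7$.

Apply (4) to $u_{it}$ and $f_tu_{it}$ with $\nu=1/5$, $\phi_2=4$, $p=8\log N$ and $x=T^{9/10}$. A union bound gives $\max_{i,t}|u_{it}-\widehat u_{it}|=O_P(T^{-1/10})$, so the original condition on residual accuracy holds. Let $\widehat L=L$ be the identity matrix. Choose $l=\lambda<1$ so close to $1$ that, with probability tending to one, no off-diagonal $|\widehat r_{ij}|$ exceeds $l$. This is possible because these correlations are almost surely below $1$ in modulus.

The remaining original hypotheses hold with $c_0=c_1=1$, so the asserted error bound would be $O(1)$. However, the estimator has a diagonal entry of at least $\max_i\widehat u_{i1}^2/T$. In probability this is of order $(\log N)^{10}/T\asymp T^{3/7}$, which diverges.
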